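# Schatten Quasi-Norm Minimization for Robust PCA: A Sharp Rank Barrier at $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schatten-$p$ and $\ell_p$ quasi-norms with $p<1$ are used in robust PCA because they approximate rank and sparsity more closely than convex norms do. The bilinear factor models of Shang et al. are the cases $p=1/2$ and $p=2/3$. We ask whether such models keep the guarantee of the convex model, which corrects a constant fraction of randomly located outliers in an $n\times n$ matrix up to rank of order $n/\log^2 n$. They do not. We first construct perfectly incoherent matrices of rank $O(\sqrt n)$ that the convex model recovers exactly, while every global minimizer of the quasi-norm model has constant relative error. This holds for every regularization parameter, once the factor width exceeds the rank. Exact recovery also fails for every other nonlinear concave spectral penalty. We then prove that the barrier is sharp: for each $0<p<1$ and each outlier rate below $1/2$, incoherent matrices of rank up to $c\sqrt n$ are recovered exactly. Finally, we locate the threshold for vanishing outlier rates within a factor $\sqrt{\log n}$.

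## 1 Introduction

Splitting a data matrix into low-rank and sparse parts is a standard step in background modeling, image alignment and text removal. Convex robust principal component analysis (RPCA) [2] measures the two parts by the nuclear norm and the $\ell_1$-norm. Both norms shrink large values, so they are often replaced by the Schatten-$p$ and $\ell_p$ quasi-norms [3]. Shang et al. [1] made two of these models scalable by writing the Schatten-$1/2$ and Schatten-$2/3$ quasi-norms through norms of two small factor matrices. Their experiments show larger recovery regions than for the convex model.

It is natural to expect that a closer approximation of rank and sparsity, if it could be minimized exactly, would do at least as well as the convex relaxation. We test this expectation in the setting of the main theorem of [2]:

> Up to what rank does the global minimizer of a quasi-norm model recover every incoherent matrix from randomly located outliers?

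Our contributions are the following.

1. We show that, at outlier rate $\rho$, recovery can fail at rank of order $\sqrt{n/\rho}$, whatever the regularization parameter. For small constant $\rho$, this is polynomially below the rank that the convex model reaches. The obstruction applies to every nonlinear concave spectral penalty, including the rank function.
2. We prove a matching recovery theorem, without logarithmic loss, for every constant $\rho<1/2$. The outlier values may be chosen adversarially after their positions are drawn, and a constant fraction of the entries may be missing.
3. We determine the admissible range of the regularization parameter up to constants. Its lower end has order $n^{1-p/2}$, which is $n^{3/4}$ and $n^{2/3}$ for the two models of [1].
4. For vanishing $\rho$, we show that $\sqrt{n/\rho}$ remains the threshold up to a factor $\sqrt{\log n}$.

## 2 Related Work

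All matrices are real, and the data matrix $D$ is $n\times n$. We write $\|L\|_{S_p}^p=\sum_i\sigma_i(L)^p$ and $\|S\|_{\ell_p}^p=\sum_{ij}|S_{ij}|^p$. The projection $\mathcal P_\Omega$ keeps the entries in the observed set $\Omega$. For $0<p<1$ we study

$$\min_{\operatorname{rank}L\le d}\ F(L),\qquad F(L)=\lambda\|L\|_{S_p}^p+\|\mathcal P_\Omega(D-L)\|_{\ell_p}^p. \tag{1}$$

By [1, Theorems 1 and 2], minimizing over factorizations $L=UV^T$ of width $d$ gives

$$\min\tfrac12(\|U\|_*+\|V\|_*)=\|L\|_{S_{1/2}}^{1/2},\qquad \min\tfrac13(\|U\|_F^2+2\|V\|_*)=\|L\|_{S_{2/3}}^{2/3}.$$

Hence the models $(\mathrm{S+L})_{1/2}$ and $(\mathrm{S+L})_{2/3}$ of [1] have the same optimal $L$ as (1) with $p=1/2$ and $p=2/3$.

Let $L^*=U_0\Sigma V_0^T$ be the compact SVD of the true matrix, of rank $r\ge1$. Put $P=U_0U_0^T$, $Q=V_0V_0^T$, $P^\perp=I-P$ and $Q^\perp=I-Q$. The standard incoherence condition is

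$$\max_iP_{ii}\le\frac1N,\qquad \max_jQ_{jj}\le \frac1N,\qquad\text{where } N=\frac n{\mu r}, \tag{2}$$

and the joint incoherence condition is

$$\max_{ij}|(U_0V_0^T)_{ij}|\le\sqrt{\mu r}/n. \tag{3}$$

### 2.1 Guarantees for the Convex Model

Suppose that all entries are observed and that (2) and (3) hold. Suppose also that the outliers have fixed signs and a uniformly random support of size at most $c_0n^2$. Candès et al. [2, Theorem 1.1] proved that the model with $p=1$ and $\lambda=\sqrt n$ then recovers $L^*$ with probability $1-O(n^{-10})$, provided $\mu r\le c_0n/\log^2n$. Here $c_0>0$ is an absolute constant.

For arbitrary outlier positions, a fraction of order $1/(\mu r)$ per row and column can be corrected [4], [5]. Chen [6] showed that without (3), recovery beyond rank $\sqrt n$ is intractable under the planted clique conjecture. Our barrier occurs at the same rank, but it is unconditional and it holds although (3) is satisfied.

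### 2.2 Guarantees for Non-Convex Models

If $\ell_1$ minimization recovers all sparse vectors from given linear measurements, then so does $\ell_p$ minimization [7]. The null space conditions of [8] give the analogue for low-rank matrices. Wang, Xu and Tang [9] found that the order can reverse when the support and signs of a vector are fixed. Theirs is the closest precedent for our negative result, with a gap of a constant factor.

For RPCA, Netrapalli et al. [10] analyzed alternating projections at outlier fractions of order $1/(\mu r)$. Sagan and Mitchell [11] analyzed a proximal method for weakly convex penalties, a class that excludes $x^p$. Gong, Lai and Ma [12] proved local optimality of the truth for the unregularized factorized $\ell_1$ loss. We are not aware of an earlier determination of the admissible rank in (1) under random outliers. Table 1 compares the guarantees.

**Table 1.** Orders of magnitude for bounded $\mu$.

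| Model | Type of guarantee | Outlier rate | Rank |
|---|---|---|---|
| Convex RPCA [2] | global minimizer | small constant | $n/\log^2n$ |
| Alternating projections [10] | algorithm output | $1/r$, any positions | $r$ |
| Factorized $\ell_1$ [12] | local minimizer, $d=r$ | $1/\log n$ | $\sqrt n/\log n$ |
| Model (1), Theorems 1 and 2 | global minimizer | any constant $<1/2$ | $\sqrt n$, sharp |
| Model (1), Theorems 1 and 3 | global minimizer | small $\rho$ | $\sqrt{n/\rho}$, within $\sqrt{\log n}$ |

## 3 Recovery Limits of Quasi-Norm Minimization

This section fixes the outlier model, proves the negative result and states the two recovery theorems.

**Definition 1.** Each position is independently *clean* with probability $\alpha$, *corrupted* with probability $\rho$, and *missing* otherwise. The corrupted positions form $\Gamma$, and the non-missing positions form $\Omega$. On $\Omega$ we observe $D=L^*+S^*$, where $S^*$ is supported on $\Gamma$. We put $\Delta=\alpha-\rho$, which equals $1-2\rho$ when nothing is missing.

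### 3.1 Failure above the Threshold

**Definition 2.** A *penalty* is a concave nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ that is not identically zero. Its *concavity* at $\sigma>0$ is
$$\omega_g(\sigma)=1-\frac{g(2\sigma)}{2g(\sigma)}\in[0,\tfrac12].$$

Since $g(x)/x$ is nonincreasing, $\omega_g$ vanishes identically only for linear $g$. For $g(x)=x^p$ it equals $1-2^{p-1}$. For the rank function, the capped nuclear norm, SCAD and MCP, it equals $1/2$ at large $\sigma$.

Every penalty is subadditive. By Rotfel'd's inequality [13], so is $X\mapsto\sum_ig(\sigma_i(X))$. In this subsection we allow the more general objective

$$F(L)=\lambda\sum_ig(\sigma_i(L))+\sum_{(i,j)\in\Omega}f(|D_{ij}-L_{ij}|),\qquad \operatorname{rank}L\le d, \tag{4}$$

where $f$ and $g$ are penalties.

Let $r\ge2$ be a power of two, and let $N$ be a positive integer with $rN\le n$. Let the columns of $U_0$ be the normalized indicator vectors of $r$ disjoint sets of size $N$. Let $\mathsf H$ be the $r\times r$ Sylvester–Hadamard matrix divided by $\sqrt r$. It is symmetric and orthogonal and has trace zero. Set

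$$L^*=\sigma\,U_0\mathsf HU_0^T. \tag{5}$$

This matrix has $r$ singular values equal to $\sigma$ and satisfies (2). When $rN=n$, it satisfies both (2) and (3) with the best possible value $\mu=1$.

**Theorem 1.** *Let $L^*$ be given by (5), let $d>r$, and put $\omega=\omega_g(\sigma)$. Suppose that*
$$N\le \omega\sqrt{\rho n}/6,\qquad\text{that is,}\qquad \mu r\ge 6\,\omega^{-1}\sqrt{n/\rho}.$$
*With probability at least $1-e^{-\rho n^2/8}$, the following hold.*

*(I) If all outliers have magnitude $\sigma/N$, then $L^*$ does not minimize (4) for any penalty $f$ or any $\lambda>0$.*

*(II) Let $f(x)=g(x)=x^p$ with $0<p<1$. If all outliers have the same magnitude $M\ge M_0(n,p,\sigma)$, then for every $\lambda>0$, every global minimizer $L$ of (1) satisfies*
$$\|L-L^*\|_F>(\omega/4)^{1/p}\|L^*\|_F.$$

The proof uses the fact that a diagonal shift halves the rank of $\mathsf H$. This fact is known in the theory of matrix rigidity [14, Section 3]. A different connection between rigidity and RPCA appears in [15].

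*Proof.* By the Chernoff bound, $|\Gamma|\ge\rho n^2/2$ with the stated probability. Some row then has $k\ge\rho n/2$ corrupted entries, so $N\le\omega\sqrt k/4$. Write $M$ for the magnitude of the outliers in either part.

We use two competitors. Let $L_1$ be $L^*$ plus that row of $S^*$. It has rank at most $r+1\le d$, and subadditivity gives

$$F(L_1)-F(L^*)\le\lambda g(M\sqrt k)-kf(M). \tag{6}$$

Let $L_2=L^*+\sigma P=\sigma U_0(\mathsf H+I)U_0^T$. It has $r/2$ nonzero singular values, all equal to $2\sigma$. The matrix $\sigma P$ has $rN^2$ nonzero entries, all equal to $\sigma/N$. Hence

$$F(L_2)-F(L^*)\le r\left[N^2f(\sigma/N)-\lambda\omega g(\sigma)\right]. \tag{7}$$

(I) If $L^*$ were a minimizer, both right-hand sides would be nonnegative. Since $\sqrt k/N\ge1$, concavity would give
$$\lambda\omega g(\sigma)\le N^2f(\sigma/N)\le\frac{\lambda N^2}{k}\,g\!\left(\frac{\sigma\sqrt k}N\right)\le\frac{\lambda N}{\sqrt k}\,g(\sigma).$$
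This contradicts $N\le\omega\sqrt k/4$.

(II) Let $\mathcal B$ be the ball $\|L-L^*\|_F\le(\omega/4)^{1/p}\|L^*\|_F$. For $L\in\mathcal B$, the inequalities of Hölder and Mirsky give
$$\|L^*\|_{S_p}^p-\|L\|_{S_p}^p\le\sum_{i\le r}|\sigma_i(L)-\sigma|^p\le r^{1-p/2}\|L-L^*\|_F^p\le\omega r\sigma^p/4.$$
On $\mathcal B$ the loss term decreases by at most $\epsilon_M=n^2[M^p-(M-\sigma\sqrt r)^p]$, which tends to zero as $M\to\infty$. Thus

$$F(L)-F(L^*)\ge-\lambda\omega r\sigma^p/4-\epsilon_M\qquad(L\in\mathcal B). \tag{8}$$

Put $\lambda_0=2N^{2-p}/\omega$, and note that $\lambda_0\le k^{1-p/2}/2$. If $\lambda\ge\lambda_0$, the right side of (7) is at most $-\lambda\omega r\sigma^p/2$. If $\lambda\le\lambda_0$, the right side of (6) is at most $-kM^p/2$. In both cases this is strictly below the right side of (8) once $M$ exceeds a bound independent of $\lambda$. So $\mathcal B$ contains no minimizer. ∎

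Taking $N=n/r$ and applying the theorem of [2] conditionally on $|\Gamma|$ separates the two models.

**Corollary 1.** *Fix $0<p<1$ and $0<\rho\le c_0/2$, and let all entries be observed. Let $n$ and $r$ be powers of two with*
$$\frac{6}{1-2^{p-1}}\sqrt{\frac n\rho}\le r\le \frac{c_0n}{\log^2n}.$$
*Let $L^*$ be given by (5) with $\mu=1$, and let all outliers equal a sufficiently large $M$. With probability $1-O(n^{-10})$, convex RPCA recovers $L^*$ exactly, while the conclusion of Theorem 1(II) holds for all $\lambda>0$ and all $d>r$.*

### 3.2 Recovery below the Threshold

The next two theorems do not require condition (3).

**Theorem 2.** *Let $0<p<1$ and $\Delta>0$. There are constants $0<c_1\le1\le C_1$, depending only on $p$, such that the following holds for $n\ge n_0(p,\Delta)$. Let $L^*$ satisfy (2), and let*

$$C_1\Delta^{-1}n^{1-p/2}\le\lambda\le c_1\Delta\left(\frac n{\mu r}\right)^{2-p}. \tag{9}$$

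*With probability at least $1-n^{-10}$, for every $S^*$ supported on $\Gamma$ and every matrix $L$,*

$$F(L)-F(L^*)\ge\frac\Delta8\,\|L-L^*\|_{\ell_p}^p. \tag{10}$$

*In particular, $L^*$ is the unique global minimizer of (1) for every $d\ge r$.*

The interval (9) is nonempty when $\mu r\le c(p,\Delta)\sqrt n$. For constant $\rho$, this matches Theorem 1.

Both ends of (9) also have the right order. By (7), recovery of (5) requires $\lambda\le N^{2-p}/\omega$. Inequality (6) holds for every $L^*$ of rank less than $d$, so recovery from outliers of equal magnitude requires $\lambda\ge(\rho n/2)^{1-p/2}$. The value $\lambda=\sqrt n$, which [1] adopts from the convex model, is therefore too small for global optimality when $n$ is large.

Inequality (10) also gives stability. If a noise matrix $Z$ is added to $D$, then $F$ changes everywhere by at most $\|\mathcal P_\Omega Z\|_{\ell_p}^p$. Every minimizer then satisfies $\|L-L^*\|_{\ell_p}^p\le16\Delta^{-1}\|\mathcal P_\Omega Z\|_{\ell_p}^p$.

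**Theorem 3.** *Let $0<p<1$. There are positive constants $\rho_0,c_2,C_2,n_0$, depending only on $p$, with the following property. Suppose that $n\ge n_0$, that all entries are observed, and that $(\log n)^{4/p}/n\le\rho\le\rho_0$. Then the conclusion of Theorem 2 holds whenever $L^*$ satisfies (2) and*
$$C_2(\rho n\log n)^{1-p/2}\le\lambda\le c_2\left(\frac n{\mu r}\right)^{2-p}.$$

This interval is nonempty when $\mu r\le c(p)\sqrt{n/(\rho\log n)}$.

Both proofs are organized around the *excess*
$$\mathcal E_p(L)=\|L\|_{S_p}^p-\|PLQ\|_{S_p}^p\ge0.$$
Section 4 shows that the regularizer grows by a multiple of the excess, up to a small error. Section 5 shows that the loss can decrease only by a multiple of the excess. Theorem 3 is proved in Appendix C.

For large $n$, the hypotheses of either theorem imply $2400\le N\le n$, which we assume from now on. The symbol $C$ denotes absolute constants and $C_p$ denotes constants depending only on $p$. Their values may change between occurrences.

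## 4 Growth of the Schatten Quasi-Norm

The following deterministic estimate takes the place of the subgradient inequality of the convex theory.

**Proposition 1.** *Let $\gamma=(1-2^{-p})^2$. For every matrix $L$,*
$$\|L\|_{S_p}^p-\|L^*\|_{S_p}^p\ge\gamma\,\mathcal E_p(L)-\left(\frac{2412}N\right)^{2-p}\|L-L^*\|_{\ell_p}^p.$$

The idea is to look at a sparse random set of rows and columns, as in rigidity lower bounds [16]. Here the sampling must preserve the singular values of $L^*$ exactly. Two lemmas provide such a sampling.

**Lemma 1.** *Let $U_0$ have orthonormal columns and any number of rows, each of squared norm at most $1/N$, where $N\ge2400$. There are an integer $m$ with $N/2400<m\le N$ and matrices $W_1,\dots,W_m$ of the same size as $U_0$, with disjoint row supports, such that*
$$W_a^TU_0=I\quad\text{for all }a,\qquad \frac1m\sum_{a=1}^m\|W_a^Ty\|^2\le2\|y\|^2\quad\text{for all }y.$$

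Lemma 1 follows from the Kadison–Singer theorem [17] by repeated halving, as in [18]. The details are in Appendix A.

**Lemma 2.** *Under (2), there is a random matrix $W\in\mathbb R^{n\times r}$, with rows $w_i$, such that*
$$W^TU_0=I,\qquad \mathbb E\,WW^T\preceq P+\tfrac14P^\perp,\qquad \mathbb P(w_i\ne0)\le2412/N.$$

Unbiased sampled left inverses have been constructed by volume sampling [19]. We need a bound for each row without a logarithmic factor, so we give a direct construction.

*Proof.* Choose $a$ uniformly in Lemma 1. Independently, let $\Lambda$ be diagonal with independent entries, equal to $N/12$ with probability $12/N$ and to zero otherwise. Define
$$W=\Lambda U_0+W_a(I-U_0^T\Lambda U_0).$$
Then $W^TU_0=I$. Row $i$ vanishes unless $\Lambda_{ii}\neq0$ or $i$ lies in the row support of $W_a$. This event has probability at most $12/N+1/m\le2412/N$.

Fix $y$ and put $z=(I-U_0W_a^T)y=(I-U_0W_a^T)P^\perp y$. By Lemma 1,
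$$\mathbb E\|z\|^2=\|P^\perp y\|^2+\mathbb E\|W_a^TP^\perp y\|^2\le3\|P^\perp y\|^2.$$
We have $W^Ty=U_0^Ty+U_0^T(\Lambda-I)z$. Given $a$, the last term has mean zero and second moment at most $\frac N{12}\sum_iP_{ii}z_i^2\le\|z\|^2/12$. Hence $\mathbb E\|W^Ty\|^2\le\|Py\|^2+\frac14\|P^\perp y\|^2$. ∎

*Proof of Proposition 1.* Take independent matrices $W$ and $W'$ from Lemma 2, for $U_0$ and $V_0$ respectively. With $H=L-L^*$,
$$\Sigma=W^TLW'-\sum_{ij}H_{ij}\,w_i{w'_j}^T.$$
Lemma 2 gives $\mathbb E\|w_i\|^2\le1$. By Hölder's inequality, $\mathbb E\|w_i\|^p\le(2412/N)^{1-p/2}$, and likewise for $w_j'$.

Put $\bar P=P+\frac12P^\perp$ and $\bar Q=Q+\frac12Q^\perp$. The function $A\mapsto\operatorname{Tr}A^{p/2}$ is concave and nondecreasing on the positive semidefinite cone. Jensen's inequality therefore gives $\mathbb E\|W^TX\|_{S_p}^p\le\|\bar PX\|_{S_p}^p$ for fixed $X$, and similarly on the right. By subadditivity,

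$$\|L^*\|_{S_p}^p\le\|\bar PL\bar Q\|_{S_p}^p+(2412/N)^{2-p}\|H\|_{\ell_p}^p. \tag{11}$$

It remains to bound the first term. For $A\succ0$ and $B\succeq0$,
$$\operatorname{Tr}(A+B)^{p/2}-\operatorname{Tr}A^{p/2}=\frac p2\int_0^1\operatorname{Tr}\left[(A+uB)^{p/2-1}B\right]du.$$
This is nonincreasing in $A$, because $x^{p/2-1}$ is operator decreasing [20]. By continuity, the left side is nonincreasing on $A\succeq0$ as well. Take $B=\frac14X^TP^\perp X$, and compare $A=X^TPX$ with $A/4$. With $\theta=2^{-p}$, this gives
$$\|\bar PX\|_{S_p}^p\le\theta\|X\|_{S_p}^p+(1-\theta)\|PX\|_{S_p}^p.$$
Apply this on the left and then on the right. Since multiplication by a contraction does not increase singular values,
$$\|\bar PL\bar Q\|_{S_p}^p\le\left(\theta+\theta(1-\theta)\right)\|L\|_{S_p}^p+(1-\theta)^2\|PLQ\|_{S_p}^p=\|L\|_{S_p}^p-\gamma\,\mathcal E_p(L).$$
Substituting in (11) finishes the proof. ∎

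## 5 Analysis of Random Outliers

We work one scale at a time. A perturbation of small excess will be close to a member of a small fixed family of matrices, and such a family cannot be strongly correlated with $\Gamma$.

### 5.1 The Excess at a Single Scale

Define
$$\operatorname{ld}(X)=\log\det(I+X^TX),\qquad \mathcal E(X)=\operatorname{ld}(X)-\operatorname{ld}(PXQ),$$
$$\psi(x)=\min(x^2,1),\qquad \|X\|_{\log}=\sum_{ij}\log_2(1+|X_{ij}|).$$
We often use $\min(x,1)\le\log_2(1+x)$ for $x\ge0$.

If $h(x)$ is any of $\psi(x)$, $\log(1+x^2)$ and $\log_2(1+|x|)$, a change of variables gives

$$\int_0^\infty h(x/s)\,s^{p-1}ds=c_{h,p}|x|^p,\qquad 0<c_{h,p}<\infty. \tag{12}$$

For the third function, finiteness uses $p<1$.

Write $X_{11}=PXQ$, $X_{12}=PXQ^\perp$, $X_{21}=P^\perp XQ$ and $X_{22}=P^\perp XQ^\perp$. The projection onto the tangent space at $L^*$ is $\mathcal P_TX=X-X_{22}$. The matrix
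$$\mathcal K(X)=X_{21}(I+X_{11}^TX_{11})^{-1}X_{11}^TX_{12}$$
depends only on $\mathcal P_TX$. It is analogous to the central completion of [21].

**Lemma 3.** *For all $X$ and $Y$,*
$$\operatorname{ld}(X_{22}-\mathcal K(X))\le\mathcal E(X),\qquad \mathcal E(X+Y)\le2\mathcal E(X)+4\|Y\|_F^2.$$

The proof is a Schur complement computation, given in Appendix B.

### 5.2 Finite Approximating Families

The next two lemmas use Maurey's empirical method [22]. To *round randomly* means to replace each entry, independently, by one of its two neighboring integers so that its mean is preserved. Rounding $x$ in this way has variance at most $\min(|x|,1/4)$.

We also need a count. We have $\sum_{v\in\mathbb Z}n^{-4\log_2(1+|v|)}\le1+4n^{-4}$. Hence, for integer arrays $y$ of a fixed shape with at most $n^2$ entries, and for $b\ge1$,

$$\#\{y:\|y\|_{\log}\le b\}\le n^{4b}(1+4n^{-4})^{n^2}\le n^{5b}. \tag{13}$$

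**Lemma 4.** *Fix $t\ge1$. There are sets of matrices $\mathcal T_0=\{0\},\mathcal T_1,\mathcal T_2,\dots$, depending only on $L^*$, $N$ and $t$, with $|\mathcal T_b|\le n^{11b}$ and the following property. Given $L=L^*+H$ and $s>0$, put $\beta=\|H/(s\sqrt N)\|_{\log}$. Then $H/s=T+Z+E$, where $T\in\mathcal T_b$ and*
$$b\le6\beta,\qquad\|E\|_F^2\le6\beta,\qquad t^2\operatorname{ld}(Z/t)\le2t^2\,\mathcal E\!\left(\frac L{st}\right)+12\beta.$$

*Proof.* For an integer matrix $y$, put $Y=\sqrt N\,y$ and consider the curve
$$K_y(s)=t\,\mathcal K\left((L^*/s+Y)/t\right),\qquad s>0.$$
Only the $11$ block of the argument depends on $s$. Each entry of $K_y$ is therefore a rational function of $1/s$ of degree at most $2n$. Its absolute value is at most $\|Y\|_F^2/2$, because $(I+A^TA)^{-1}A^T$ always has operator norm at most $1/2$.

A nonconstant function of this kind takes each value at most $2n$ times, so its total variation is at most $2n\|Y\|_F^2$. Thus the curve has Frobenius length at most $2n^3\|Y\|_F^2$. Fix a $1$-net $\mathcal N_y$ of it with at most $1+2n^3\|Y\|_F^2$ points. For $y=0$ the curve is zero, and we take $\mathcal N_0=\{0\}$. Define
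$$\mathcal T_b=\{\sqrt N\,\mathcal P_Ty+K:\ \|y\|_{\log}\le b,\ K\in\mathcal N_y\}.$$
If $b\ge1$ and $\|y\|_{\log}\le b$, then $\|Y\|_F^2\le n4^b$, so $|\mathcal N_y|\le n^{6b}$. Together with (13), this gives $|\mathcal T_b|\le n^{11b}$.

Now obtain $y$ by randomly rounding $H/(s\sqrt N)$, and put $E_0=\mathcal P_T(H/s-Y)$. Jensen's inequality gives $\mathbb E\|y\|_{\log}\le\beta$. Since $\|\mathcal P_T(e_ie_j^T)\|_F^2\le2/N$, independence gives $\mathbb E\|E_0\|_F^2\le2\beta$. Fix an outcome with
$$\|y\|_{\log}+\|E_0\|_F^2\le3\beta.$$

Choose $K\in\mathcal N_y$ nearest to $K_y(s)$, and set
$$T=\mathcal P_TY+K,\qquad Z=H_{22}/s-K_y(s),\qquad E=E_0+K_y(s)-K.$$
These three matrices sum to $H/s$. The number $\|y\|_{\log}$ is either zero or at least one. Hence $b=\lceil\|y\|_{\log}\rceil\le6\beta$. For the same reason $\|K_y(s)-K\|_F^2\le\|y\|_{\log}$, which gives $\|E\|_F^2\le6\beta$.

Finally, $X=(L/s-E_0)/t$ has the same tangent part as $(L^*/s+Y)/t$. Therefore $Z/t=X_{22}-\mathcal K(X)$, and the two inequalities of Lemma 3 give the last claim. ∎

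**Lemma 5.** *There are sets $\mathcal Z_0=\{0\},\mathcal Z_1,\mathcal Z_2,\dots$ with $|\mathcal Z_J|\le e^{7nJ}$ and the following property. For every $Z\in\mathbb R^{n\times n}$ there are $J$ and $\hat Z\in\mathcal Z_J$ with*
$$J\le2\operatorname{ld}(Z/\sqrt n),\qquad\|Z-\hat Z\|_F^2\le2n\operatorname{ld}(Z/\sqrt n).$$

*Proof.* For $j\ge1$, put $m_j=2^j\sqrt n$ and
$$\mathcal A_j=\{uv^T/m_j:\ u,v\in\mathbb Z^n,\ \|u\|,\|v\|\le2m_j\}.$$
Unit cubes centered at these integer vectors lie in the ball of radius $9m_j/4$, whose volume is at most $(10\cdot2^j)^n\le e^{3nj}$. So $|\mathcal A_j|\le e^{6nj}$. Let $\mathcal Z_J$ consist of all sums $\sum_kA_k$ with $A_k\in\mathcal A_{j_k}$ and $\sum_kj_k=J$. Then $|\mathcal Z_J|\le2^Je^{6nJ}\le e^{7nJ}$.

Take an SVD $Z=\sum_k\sigma_kx_ky_k^T$, and put $\tau_k=\sigma_k/\sqrt n$. Discard the terms with $\tau_k\le1$. For each other term, let
$$j_k=\lceil\log_2\tau_k\rceil\le\log_2(1+\tau_k^2).$$
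Round $\sigma_kx_k$ and $m_{j_k}y_k$ randomly to $u_k$ and $v_k$, all independently. Then $A_k=u_kv_k^T/m_{j_k}$ lies in $\mathcal A_{j_k}$ and has mean $\sigma_kx_ky_k^T$. Its total variance is at most
$$\left(\sigma_k^2+\frac n4\right)\left(1+\frac n{4m_{j_k}^2}\right)-\sigma_k^2\le n.$$
Hence $\mathbb E\|Z-\sum_kA_k\|_F^2\le n\sum_k\min(\tau_k^2,1)\le n\sum_k\log_2(1+\tau_k^2)$. Some outcome satisfies both claims. ∎

### 5.3 Proof of Theorem 2

Let $\xi_{ij}$ equal $1$, $-1$ or $0$ according as $(i,j)$ is clean, corrupted or missing. Then $\mathbb E\xi_{ij}=\Delta$. For $L=L^*+H$ and any $S^*$ supported on $\Gamma$, subadditivity of $x^p$ and Proposition 1 give

$$F(L)-F(L^*)\ge\lambda\gamma\,\mathcal E_p(L)-\lambda\left(\frac{2412}N\right)^{2-p}\|H\|_{\ell_p}^p+\sum_{ij}\xi_{ij}|H_{ij}|^p. \tag{14}$$

We bound the last sum from below, uniformly in $H$.

*Step 1: the fixed family.* For $w\in[0,1]$, the inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives $\mathbb E\exp\left(-\frac\Delta2(\xi_{ij}-\frac\Delta2)w\right)\le1$. So for a fixed matrix $G$ and $u>0$,
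$$\mathbb P\left(\sum_{ij}\left(\xi_{ij}-\tfrac\Delta2\right)\psi(G_{ij})<-\frac{2u}\Delta\right)\le e^{-u}.$$
Take $t=\sqrt n$ in Lemma 4, and put $\ell=b\log n+nJ$. The set $\mathcal T_b+\mathcal Z_J$ has at most $e^{11\ell}$ elements. Choose $u=23\ell$ and take a union bound over $(b,J)\ne(0,0)$. The failure probability is at most $\sum n^{-12(b+J)}\le n^{-10}$. Outside the failure event,

$$\sum_{ij}\left(\xi_{ij}-\tfrac\Delta2\right)\psi(G_{ij})\ge-\frac{46\ell}\Delta\qquad\text{for all } b,J\text{ and all }G\in\mathcal T_b+\mathcal Z_J. \tag{15}$$

The case $b=J=0$ is included, because then $G=0$.

*Step 2: an arbitrary perturbation at one scale.* Fix $H$ and $s>0$. Lemmas 4 and 5 provide $G=T+\hat Z\in\mathcal T_b+\mathcal Z_J$ with
$$\ell+\|H/s-G\|_F^2\le C\left[n\,\mathcal E\!\left(\frac L{s\sqrt n}\right)+\beta\log n\right].$$
Since $\sqrt\psi$ is $1$-Lipschitz,
$$|\psi(x)-\psi(x')|\le\tfrac\Delta8\psi(x)+\left(1+\tfrac8\Delta\right)(x-x')^2.$$
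Using $|\xi_{ij}-\Delta/2|\le2$ and (15), we obtain
$$\sum_{ij}\left(\xi_{ij}-\tfrac\Delta4\right)\psi(H_{ij}/s)\ge-\frac C\Delta\left[n\,\mathcal E\!\left(\frac L{s\sqrt n}\right)+\left\|\frac H{s\sqrt N}\right\|_{\log}\log n\right].$$

*Step 3: integration over scales.* Multiply by $s^{p-1}$ and integrate over $s>0$. By (12),
$$\sum_{ij}\xi_{ij}|H_{ij}|^p\ge\left(\frac\Delta4-\frac{C_p\log n}{\Delta N^{p/2}}\right)\|H\|_{\ell_p}^p-\frac{C_p}\Delta\,n^{1-p/2}\,\mathcal E_p(L).$$

Insert this in (14), and take $C_1=\max(1,C_p/\gamma)$ and $c_1=2412^{p-2}/16$. The lower bound in (9) makes the total coefficient of $\mathcal E_p(L)$ nonnegative. The upper bound gives $\lambda(2412/N)^{2-p}\le\Delta/16$. Finally, (9) forces $N\ge\sqrt n$, so $C_p\log n/(\Delta N^{p/2})\le\Delta/16$ for $n\ge n_0(p,\Delta)$. This proves (10). ∎

## 6 Conclusions and Discussions

Under a constant rate of randomly located outliers, the quasi-norm models recover all incoherent matrices up to rank of order $\sqrt n$, and no further once $d>r$. This includes both bilinear factor models of [1]. The convex model reaches nearly linear rank under (2) and (3). By Theorem 1(I), it is the only concave spectral penalty of fixed shape that can do so for all magnitudes of the singular values.

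The cause is a conflict between two demands on $\lambda$. It must be large enough that a row of outliers is not absorbed into $L$. It must also be small enough that a sparse change which concentrates the spectrum is not rewarded. The change in (7) leaves the nuclear norm the same, but it lowers every nonlinear concave penalty at some scale.

These are worst-case asymptotic statements about global minimizers, and the constants are not optimized. They do not contradict the experiments of [1], which use a local method and, in the synthetic tests, Gaussian factors. We leave open the threshold for random singular subspaces, the case $d=r$ (where $L_1$ may be infeasible), and the removal of the logarithm in Theorem 3.

## Appendix A: Proof of Lemma 1

We use [17, Corollary 1.5] with two parts. It states that if $\sum_iv_iv_i^T=I$ and $\|v_i\|^2\le\delta$, then the indices can be split into two sets, each with $\sum v_iv_i^T\preceq(2^{-1/2}+\sqrt\delta)^2I$. The two sums add up to $I$. So for $\delta\le1$, each is at least $\frac12(1-5\sqrt\delta)I$.

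Let $u_i$ be the rows of $U_0$, and put $M_J=\sum_{i\in J}u_iu_i^T$. Let $m=2^q$ be the largest power of two not exceeding $N/1200$. With $\delta_j=2^{j+1}/N$,
$$\sum_{j<q}5\sqrt{\delta_j}\le17.1\sqrt{m/N}<\tfrac12.$$
We claim that after $j\le q$ rounds of halving, every part $J$ can be made to satisfy
$$M_J\succeq2^{-j}\prod_{i<j}(1-5\sqrt{\delta_i})\,I\succeq2^{-j-1}I.$$
This holds for $j=0$. If it holds for some $j<q$, the vectors $M_J^{-1/2}u_i$, $i\in J$, have squared norms at most $\delta_j$. Splitting them proves the claim for $j+1$.

We obtain parts $J_1,\dots,J_m$ with $M_{J_a}\succeq I/(2m)$. Let $\Pi_a$ be the coordinate projection onto $J_a$, and put $W_a=\Pi_aU_0M_{J_a}^{-1}$. Then $W_a^TU_0=I$ and $W_a^TW_a=M_{J_a}^{-1}\preceq2mI$. Hence $\|W_a^Ty\|^2\le2m\|\Pi_ay\|^2$, and averaging over $a$ finishes the proof. ∎

## Appendix B: Proof of Lemma 3

Put
$$\mathcal M(X)=\begin{pmatrix}I&X\\-X^T&I\end{pmatrix},\qquad\text{so that}\quad \operatorname{ld}(X)=\log\det\mathcal M(X).$$
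In orthonormal bases adapted to $P$ and $Q$, the $X_{ij}$ are the blocks of $X$, and $\mathcal M(X_{11})$ is a principal submatrix of $\mathcal M(X)$. With $G=(I+X_{11}^TX_{11})^{-1}X_{11}^T$,
$$\mathcal M(X_{11})^{-1}=\begin{pmatrix}(I+X_{11}X_{11}^T)^{-1}&-G^T\\G&(I+X_{11}^TX_{11})^{-1}\end{pmatrix}.$$
The Schur complement of $\mathcal M(X_{11})$ is therefore
$$\begin{pmatrix}I+A&Z\\-Z^T&I+B\end{pmatrix},\qquad Z=X_{22}-X_{21}GX_{12},$$
where $A=X_{21}(I+X_{11}^TX_{11})^{-1}X_{21}^T$ and $B=X_{12}^T(I+X_{11}X_{11}^T)^{-1}X_{12}$ are positive semidefinite. Thus
$$e^{\mathcal E(X)}=\det(I+A)\det\left(I+B+Z^T(I+A)^{-1}Z\right)\ge\det(I+A+ZZ^T)\ge e^{\operatorname{ld}(Z)}.$$
This is the first inequality. It also shows that $\mathcal E\ge0$.

The matrix $\mathcal M(X)$ is the identity plus a skew-symmetric matrix, so its inverse is a contraction. With $\mathcal Y=\mathcal M(Y)-I$,
$$\left|\frac{d^2}{du^2}\operatorname{ld}(X+uY)\right|=\left|\operatorname{Tr}\left[(\mathcal M(X+uY)^{-1}\mathcal Y)^2\right]\right|\le2\|Y\|_F^2.$$
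The same bound applies to the compressed matrix. Hence
$$\mathcal E(X+Y)+\mathcal E(X-Y)\le2\mathcal E(X)+4\|Y\|_F^2.$$
Dropping the nonnegative term $\mathcal E(X-Y)$ gives the second inequality. ∎

## Appendix C: Proof of Theorem 3

When outliers are rare, we replace Lemma 5 by a reconstruction from a few rows and columns. We call a row or a column a *line*. The next lemma is a form of the CUR decomposition [23] in which the reconstruction uses almost nothing besides the selected lines.

**Lemma 6.** *There is a fixed reconstruction rule with the following property. For every $M\in\mathbb R^{n\times n}$ and integer $R\ge1$, one can select at most $CR$ lines of $M$ and an integer $1\le a\le n$. From $a$ and the positions and contents of these lines, the rule produces $\hat M$ with*
$$\|M-\hat M\|_F^2\le10\min_{\operatorname{rank}B\le R}\|M-B\|_F^2.$$

*Proof.* Denote the minimum by $e_R$. Guruswami and Sinop [24] proved that for $R\le q\le n$, projection onto the span of some $q$ columns of $M$ has squared Frobenius error at most $\frac{q+1}{q+1-R}e_R$. Take $q=2R$, or take all columns if $2R>n$. Let $U_1$ be an orthonormal basis of their span, and put $E=M-U_1U_1^TM$. Then $\|E\|_F^2\le2e_R$. If the span is zero, set $\hat M=0$.

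Otherwise, let $u_i$ be the rows of $U_1$, and put $q_i=1+\lfloor n\|u_i\|^2\rfloor$. Let $\Phi$ be the isometry that replaces coordinate $i$ by $q_i$ copies divided by $\sqrt{q_i}$. The matrix $\Phi U_1$ has orthonormal columns and at most $3nR$ rows, each of squared norm at most $1/n$. Apply Lemma 1 to it with $n$ in place of $N$. We make all these choices by fixed rules, so that they depend only on the selected columns.

On average over $a$, the matrix $W_a$ has at most $7200R$ nonzero rows, and $\|W_a^T\Phi E\|_F^2\le2\|E\|_F^2$. Some $a$ meets twice both bounds. Then $\hat M=U_1W_a^T\Phi M$ uses at most $14400R$ rows of $M$, and
$$\|M-\hat M\|_F^2=\|E\|_F^2+\|W_a^T\Phi E\|_F^2\le10e_R.\qquad∎$$

*Proof of Theorem 3.* Let $\epsilon\in(0,1/4)$ be fixed later, and assume $\rho\le\epsilon$. Put $k=\rho n$ and $t^2=\epsilon^{-2}k\log n$. Except with probability $2ne^{-k/3}$, every line contains at most $2k$ corrupted entries.

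Fix $L=L^*+H$ and $s>0$. Write $H/s=T+Z+E$ as in Lemma 4, and put
$$\phi=\|H/s\|_{\log},\qquad\Theta=\epsilon\phi+\beta\log n+t^2\,\mathcal E\!\left(\frac L{st}\right).$$

*Step 1: removing heavy lines.* Call a line heavy if its contribution to $\phi$ exceeds $k/\epsilon$. There are $h\le2\epsilon\phi/k$ heavy lines, and they contain at most $4\epsilon\phi$ corrupted entries. Let $\mathcal R$ be the operator that sets these lines to zero.

Round the entries of $\mathcal R(H/s)$ toward zero to multiples of $\epsilon$, obtaining $H'$. Then $\|\mathcal R(H/s)-H'\|_F^2\le\epsilon\phi$. By concavity of the logarithm, every line of the integer matrix $H'/\epsilon$ has $\|\cdot\|_{\log}\le k/\epsilon^2$. By (13), every line of $H'$ lies in a fixed set of at most $e^{5t^2}$ vectors.

*Step 2: approximation.* Let $R$ be the number of singular values of $Z$ exceeding $t$, and let $Z_R$ be the corresponding truncation of $Z$. Then
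$$t^2R+\|Z-Z_R\|_F^2\le2t^2\operatorname{ld}(Z/t)\le C\Theta.$$
So $M=H'-\mathcal RT$ is within squared distance $C\Theta$ of $\mathcal RZ_R$, which has rank at most $R$. Take $\hat M$ from Lemma 6, or $\hat M=0$ if $R=0$. The matrix $G=\mathcal RT+\hat M$ satisfies

$$\|\mathcal R(H/s)-G\|_F^2\le C\Theta. \tag{16}$$

*Step 3: counting.* The matrix $G$ is determined by $T\in\mathcal T_b$, the positions of the $h$ heavy lines, at most $CR$ lines of $H'$ with their positions, and the index $a$ when $R\ge1$. Put
$$\ell=(b+h)\log n+Rt^2.$$
For given $(b,h,R)$, the matrix $G$ therefore lies in a deterministic set of size at most $e^{C\ell}$. This set is $\{0\}$ when $\ell=0$. Since $k\ge\log n$, we also have $\ell\le C\Theta$.

For fixed $G$, the Chernoff bound shows that
$$\sum_{(i,j)\in\Gamma}\psi(G_{ij})\le2\rho\sum_{ij}\psi(G_{ij})+u$$
fails with probability at most $e^{-u}$. Take $u$ to be a large absolute multiple of $\ell$. Then the inequality holds for all these $G$ simultaneously, except with probability at most
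$$\sum_{(b,h,R)\ne0}n^{-12(b+h+R)}\le4n^{-12}.$$
Since $k\ge\log^4n$, the total failure probability is at most $n^{-10}$ for large $n$.

*Step 4: conclusion.* We use $\psi(x)\le2\psi(x')+2(x-x')^2$ together with (16). This first gives $\sum_{ij}\psi(G_{ij})\le2\phi+C\Theta$, and then
$$\sum_{(i,j)\in\Gamma}\psi(H_{ij}/s)\le4\epsilon\phi+2\sum_{(i,j)\in\Gamma}\psi(G_{ij})+C\Theta\le C\Theta.$$
The constants do not depend on $\epsilon$. Integrating with (12) yields
$$\|\mathcal P_\Gamma H\|_{\ell_p}^p\le C_p\left[\left(\epsilon+N^{-p/2}\log n\right)\|H\|_{\ell_p}^p+t^{2-p}\mathcal E_p(L)\right].$$

We may assume $C_p\ge1$, and we now fix $\epsilon=\rho_0=1/(8C_p)$. With $c_2\le1\le C_2$, the hypothesis on $\lambda$ gives $N\ge(k\log n)^{1/2}$. Hence $N^{-p/2}\log n\le(\log n)^{-p/4}$, which tends to zero.

As nothing is missing, $\sum_{ij}\xi_{ij}|H_{ij}|^p=\|H\|_{\ell_p}^p-2\|\mathcal P_\Gamma H\|_{\ell_p}^p$. For large $C_2$ and $n_0$ and small $c_2$, inequality (14) therefore gives $F(L)-F(L^*)\ge\frac12\|H\|_{\ell_p}^p$. This implies (10). ∎
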